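# Worst-Case Coverage of a Normal-Theory Range for the Amount of Spline Smoothing

Claude

*Autonomous unpublished manuscript*

A confidence interval for the smoothing parameter that minimizes average squared error indicates how far a curve estimate should be under- and oversmoothed. Nychka (1991) calibrated such intervals for cubic splines as though the errors were normal. He conjectured a normal limit under eight moments and suspected that fewer would do. This article determines how far that assumption can be relaxed. The errors are iid with mean zero, and the regression function is nonlinear, has four square-integrable derivatives, and satisfies the natural boundary conditions. For equally spaced data, an interval extending $z$ normal-theory standard errors to each side, $1.6\le z\le5$, has worst-case asymptotic coverage exactly $1-6/(11z^2)$. A nominal 95% interval thus retains 85.8% even if the variance is infinite. This bound is approached, along a subsequence of sample sizes, with errors having every moment of order below two. A simulation from the residuals restores the nominal level. Unequal spacing removes the guarantee. If the variance is finite and the level sets of the design density have measure zero, then the interval from generalized cross-validation is asymptotically valid if and only if $x^{36/17}\Pr(|e_1|>x)\to0$, and its coverage can tend to zero. For ordinary cross-validation a finite variance suffices.

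KEY WORDS: Cross-validation; Heavy tails; Leverage; Permutation distribution; Smoothing splines.

## 1. INTRODUCTION AND OVERVIEW

Suppose that a smooth function is observed with error,
$$Y_i=f(t_i)+e_i,\qquad 1\le i\le n,\tag{1.1}$$
and is estimated by a cubic smoothing spline with smoothing parameter $\lambda=e^\rho$ and hat matrix $A(\lambda)$. Let $\hat\rho_0$ minimize the average squared error (ASE), and let $\hat\rho=\ln\hat\lambda$ be the value selected by cross-validation. Nychka (1991) proposed displaying the splines at the two ends of a confidence interval for $\hat\rho_0$. To first order, the normal-theory interval is
$$\hat\rho\pm z\tau,\qquad \tau=\frac{16\sqrt{11}}{27}\,[\operatorname{tr}A(\hat\lambda)]^{-1/2}.\tag{1.2}$$
It covers when $|T|\le z$, where $T=(\hat\rho_0-\hat\rho)/\tau$. The results below are unchanged if $\tau$ is replaced by any standard error of the form $\tau(1+o_p(1))$. Nychka also gave a second interval, found by simulating normal errors around the fitted spline.

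Neither construction uses the shape of the error distribution. Nychka conjectured that $T$ is asymptotically standard normal when $Ee_1^8<\infty$, and his simulations with Student errors suggested that this condition is too strong. Two questions follow. How heavy can the tails be before the interval loses its level? And how much can it lose?

For equally spaced data the loss is limited, and Theorem 4.1 gives the limit exactly. Over all errors and functions satisfying the assumptions of Section 2, the lowest asymptotic coverage is as follows.

| Nominal level | .90 | .95 | .99 |
|---|---|---|---|
| Worst case | .798 | .858 | .918 |

To guarantee 95% with a fixed multiplier, one must increase 1.96 to $\sqrt{120/11}\approx3.30$.

The constant $6/11$ is the share of the variance of $T$ that comes from a term linear in the errors. The rest comes from a quadratic term. A single dominant error removes the quadratic term and can make Chebyshev's inequality nearly exact for the linear one. The harder task is to show that nothing is worse, because many moderately large errors can make the quadratic term far from normal. The proof shows that such errors always bring an independent normal component with them, and that this component more than offsets their effect.

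For unequally spaced data there is no such protection. Generalized cross-validation (GCV) assigns the average leverage to every squared error, and the resulting discrepancy can dominate $T$ even when the variance is finite. Theorem 5.1 places the threshold at tail index $36/17$ for design densities whose level sets have measure zero. It also proves the conjectured normal limit.

The closest earlier results concern kernel estimates. Härdle, Hall, and Marron (1988) obtained the normal limit, and the separation into linear and quadratic terms, when all moments are finite. Girard (1998) compared several forms of cross-validation at this order. Benhenni, Girard, and Louhichi (2022) allowed martingale difference errors with finitely many higher moments. Hall and Johnstone (1992) gave information bounds for estimating the loss-minimizing bandwidth. These articles do not address coverage once the normal limit fails.

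Several ideas used here come from other problems. Andrews (1991) showed that unequal leverages separate GCV from ordinary cross-validation under heteroscedasticity. Nonnormal limits for self-normalized sums go back to Logan, Mallows, Rice, and Shepp (1973). Conditioning on the unordered errors to avoid moment assumptions follows LePage and Podgórski (1996).

Section 2 states the assumptions and the required properties of a spline. Section 3 derives an expansion for $T$. Sections 4 and 5 treat equal and unequal spacing. Section 6 carries the results over to the simulation interval and describes a repair. Three technical lemmas are proved in the Appendix.

## 2. THE SPLINE ESTIMATE AND ITS HAT MATRIX

The spline minimizes $n^{-1}\sum[Y_i-h(t_i)]^2+\lambda\int_0^1h''(t)^2dt$ over $W_2^2[0,1]$. Its fitted values are $A\mathbf Y$, where $A=(I+\lambda\Omega)^{-1}$, $\Omega$ is nonnegative definite, and $A\mathbf 1=\mathbf 1$. Put $W=A(I-A)$ and $k=\lambda^{-1/4}$. A prime on a function of the smoothing parameter denotes differentiation in $\rho$, so that $A'=-W$.

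With $\mathbf f=(f(t_i))$ and $\mathbf r=(I-A)\mathbf Y$, let
$$L(\rho)=\|A\mathbf Y-\mathbf f\|^2=n\,\mathrm{ASE},\qquad V(\rho)=\sum_i\frac{r_i^2}{(1-H_i)^2}.$$
Here $H_i=\operatorname{tr}A/n$ for GCV (Craven and Wahba 1979) and $H_i=A_{ii}$ for ordinary cross-validation. Statements apply to both criteria unless one is named.

*Assumption 1.* $G(t_i)=(i-1)/(n-1)$, where $G$ has a continuous positive density $g$ on $[0,1]$.

*Assumption 2.* The errors are iid with $0<E|e_1|<\infty$ and $Ee_1=0$.

*Assumption 3.* $\hat\rho$ and $\hat\rho_0$ are global minimizers of $V$ and $L$ over $n^{-4/5}\ln n\le\lambda\le1$.

*Assumption 4.* $f\in W_2^4[0,1]$ is not linear, and $f^{(2)}$ and $f^{(3)}$ vanish at 0 and 1.

These are Nychka's assumptions with one moment in place of eight and a wider search interval. They are in force throughout.

Let $q=(f^{(4)}/g)\circ G^{-1}$ and $\beta=\int q^2$. Assumption 4 gives $\int q=0$ and $\beta>0$. For vectors $v\in\mathbf R^n$, write $v\to q$ if the step function $x\mapsto v_{\lceil nx\rceil}$ converges to $q$ in $L^2[0,1]$. The letter $C$ denotes constants free of $n$ and $\lambda$, and $\|\cdot\|_F$ is the Frobenius norm.

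**Lemma 2.1.** Let $P$ be a fixed polynomial, let $\lambda$ lie in the search interval, and let $n\to\infty$.

(a) $A_{ii}\le Ck/n$ and $\|(I-A)\mathbf f\|^2\le Cn\lambda^2$.

(b) If $\lambda\to0$ and $t_i\to t\in(0,1)$, then $n(A^j)_{ii}/k\to2^{-3/2}\mu_jg(t)^{-3/4}$, where $\mu_1=1$ and $\mu_{j+1}=[1-1/(4j)]\mu_j$.

(c) If $\lambda\to0$, then $P(A)(I-A)\mathbf f/\lambda\to P(1)q$.

(d) If $g\equiv1$, then $P(A)-P(A^\circ)$ has bounded trace norm, where $A^\circ$ is the circulant matrix with eigenvalues $1/(1+\lambda\gamma_\nu)$ and
$$\gamma_\nu=12n(n-1)^3\,\frac{[1-\cos(2\pi\nu/n)]^2}{2+\cos(2\pi\nu/n)}.$$

For $B=AP(A)$ we have $-CA\le B\le CA$. Hence
$$|B_{ii}|\le Ck/n,\qquad\|B\|_F^2\le Ck.\tag{2.1}$$
Part (d) gives
$$\sum_i|B_{ii}-\operatorname{tr}B/n|\le C\qquad\text{when }g\equiv1.\tag{2.2}$$
As $\lambda\to0$, dominated convergence in (b) gives $\operatorname{tr}A^j\sim\mu_jc_gk$, where $c_g=2^{-3/2}\int g^{1/4}$. In particular, $\operatorname{tr}A^2\sim\frac34\operatorname{tr}A$ and $\operatorname{tr}W^2\sim\frac5{128}\operatorname{tr}A$.

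## 3. AN EXPANSION FOR THE ESTIMATED SMOOTHING PARAMETER

In this section $\mathbf e=\sigma\xi$, where $\sigma=\sigma_n$ is nonrandom, $\liminf\sigma>0$, and $\sigma^2/n\to0$. Two settings are treated together.

*Setting I.* The $\xi_i$ are iid from a fixed distribution with mean 0 and variance 1.

*Setting II.* The design is equally spaced, and $\xi$ is a uniformly random permutation of a nonrandom vector with $\sum\xi_i=0$ and $\sum\xi_i^2=n$.

The second setting will arise by conditioning. It places no bound on any higher moment.

**Lemma 3.1.** In either setting, for every vector $v$ and symmetric matrix $B$,
$$E(v^T\xi)^2\le2\|v\|^2,\qquad E\Big(\sum_{i\ne j}B_{ij}\xi_i\xi_j\Big)^2\le C\|B\|_F^2.$$

Define $\lambda_*=e^{\rho_*}$ and $d$ by
$$d=c_g\lambda_*^{-1/4},\qquad n\beta\lambda_*^2=\tfrac3{32}\sigma^2d.$$
Then $d\asymp(n/\sigma^2)^{1/9}\to\infty$, and the distance from $\rho_*$ to each end of the search interval diverges. Let
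$$Z_n=\frac8{\sqrt{11d}}\Big[\xi^TW\mathbf f/\sigma+\sum_{i\ne j}W_{ij}\xi_i\xi_j\Big]_{\rho=\rho_*}.$$
By Lemma 2.1(c), the linear part of $Z_n$ is $n^{-1/2}\sum c_i\xi_i$, where
$$c\to a\varphi,\qquad a=\sqrt{6/11},\qquad\varphi=q/\sqrt\beta.\tag{3.1}$$
Put $D_n=0$ for ordinary cross-validation, and for GCV put
$$D_n(\rho)=\frac8{\sqrt{11d}}\sum_i(W_{ii}-\operatorname{tr}W/n)\xi_i^2.$$

**Proposition 3.2.** In either setting, $\hat\rho-\rho_*$ and $\hat\rho_0-\rho_*$ tend to zero in probability, and
$$T=(1+o_p(1))[Z_n+D_n(\hat\rho_0)]+o_p(1).\tag{3.2}$$
If $g\equiv1$, then $T=Z_n+o_p(1)$.

*Proof.* Let $\mathcal E=n\lambda^2/\sigma^2+k$. At $\rho=\rho_*+x$ this is of order $d(e^{2x}+e^{-x/4})$, so $\int\mathcal E^{-1/2}d\rho\to0$. Also $|\mathcal E'|\le2\mathcal E$. The inequality $\sup|h|\le\int(|h|+|h'|)$ therefore shows that
$$\sup_\rho|X|/\mathcal E=o_p(1)\tag{3.3}$$
for any smooth process satisfying $E|X|+E|X'|\le C\sqrt{\mathcal E}$.

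With $B=AP(A)$, consider the processes
$$\xi^TP(A)(I-A)\mathbf f/\sigma,\qquad\sum_{i\ne j}B_{ij}\xi_i\xi_j,\qquad\sum_iB_{ii}(\xi_i^2-1).\tag{3.4}$$
Each type is preserved by differentiation. The first two have second moments at most $C\mathcal E$ and so satisfy (3.3). In Setting II the third has bounded first absolute moment by (2.2). In Setting I, split $\xi_i^2$ according to whether $|\xi_i|\le M$, and center both parts. The bounded part contributes variance at most $CM^4k^2/n$. For the other part, (2.1) bounds the expected supremum in (3.3) by $CE[\xi_1^2;|\xi_1|>M]$. Letting $M\to\infty$ shows that all three types satisfy (3.3).

Write $\Delta=A\mathbf Y-\mathbf f$, so that $\mathbf r=\mathbf e-\Delta$. Then
$$V=\|\mathbf e\|^2+L+2\Gamma+\Theta,\tag{3.5}$$
where
$$\Gamma=\mathbf e^T(I-A)\mathbf f-\mathbf e^TA\mathbf e+\sum H_ie_i^2,$$
$$\Theta=\sum[(1-H_i)^{-2}-1-2H_i]r_i^2+2\sum H_i(r_i^2-e_i^2).$$
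For $j\le2$ we have $|H_i^{(j)}|\le Ck/n$ and $\|\Delta^{(j)}\|^2=O_p(\sigma^2\mathcal E)$, uniformly in $\rho$. Since $\|\xi\|^2/n\to1$, $\mathcal E\le Cn$, and $k\le n^{1/5}$, the Cauchy–Schwarz inequality gives
$$\Theta^{(j)}=O_p(\sigma^2k\sqrt{\mathcal E/n})=o_p(\sigma^2\sqrt{\mathcal E})$$
uniformly. Thus $L$ and $V-\|\mathbf e\|^2$, with their first two derivatives, agree to within $o_p(\sigma^2\mathcal E)$ with
$$R=\|(I-A)\mathbf f\|^2+\sigma^2\operatorname{tr}A^2.$$

We have $R\asymp\sigma^2\mathcal E$ on the whole search interval. For $\lambda$ below a small constant this follows from Lemma 2.1. For larger $\lambda$ it follows from part (a) and the monotonicity of the squared bias. The same lemma gives
$$\frac{R(\rho_*+x)}{\sigma^2d}\to\mathcal R(x)=\tfrac3{32}e^{2x}+\tfrac34e^{-x/4}.\tag{3.6}$$
Every derivative of the left side is locally bounded, so the derivatives also converge, locally uniformly. The unique minimum of $\mathcal R$ is at 0, and $\mathcal R''(0)=27/64$. This proves consistency of both minimizers, and so $\operatorname{tr}A(\hat\lambda)/d\to1$ in probability.

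With probability tending to one, $V'(\hat\rho)=L'(\hat\rho_0)=0$. The mean value theorem and (3.5) give
$$(\tfrac{27}{64}+o_p(1))\sigma^2d\,(\hat\rho_0-\hat\rho)=2\Gamma'(\hat\rho_0)+o_p(\sigma^2\sqrt d),$$
where $\Gamma'=\mathbf e^TW\mathbf f+\mathbf e^TW\mathbf e+\sum H_i'e_i^2$. The diagonal terms yield $D_n(\hat\rho_0)$. In the other terms $\hat\rho_0$ may be replaced by $\rho_*$, by the second-moment bounds for (3.4) and the inequality
$$|X(\rho)-X(\rho_*)|^2\le|\rho-\rho_*|\int_{\rho_*-1}^{\rho_*+1}(X')^2,\qquad|\rho-\rho_*|\le1.\tag{3.7}$$
This proves (3.2). If $g\equiv1$, then (2.2) gives $E|D_n|+E|D_n'|\le C/\sqrt d$. Hence $D_n\to0$ in probability uniformly near $\rho_*$. ∎

## 4. WORST-CASE COVERAGE FOR EQUALLY SPACED DATA

**Theorem 4.1.** Let $g\equiv1$ and $1.6\le z\le5$. Then
$$\inf\ \liminf_{n\to\infty}\Pr(|T|\le z)=1-\frac6{11z^2},$$
where the infimum is over all error distributions and functions satisfying Assumptions 2 and 4. The infimum is unchanged if $f$ is restricted to polynomials and the errors to one symmetric distribution having every moment of order below two.

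The proof identifies the structure of every limit distribution of $T$ and then applies the following inequality.

**Lemma 4.2.** Let $0\le y\le1$. Suppose that $Z$ is standard normal, $X$ is independent of $Z$, and $EX^2\le(6+4y-5y^2)/11$. Then, for $1.6\le z\le5$,
$$\Pr\big(|X+\sqrt{6y/11}\,Z|\ge z\big)\le\frac6{11z^2}.$$

*Proof of Theorem 4.1.*

*Step 1: Conditioning.* Replacing $e_i$ by $e_i-\bar e$ leaves $V$ unchanged and alters $L$ by $n\bar e^2$, which is free of $\lambda$. Let $\sigma^2=n^{-1}\sum(e_i-\bar e)^2$. Almost surely,
$$\sigma\ge n^{-1}\sum|e_i-\bar e|\to E|e_1|,\qquad\frac{\sigma^2}n\le\frac{\max|e_i|}n\cdot\frac{\sum|e_i|}n\to0.$$
Given the unordered errors, we are therefore in Setting II. By Fatou's lemma it is enough to prove the coverage bound there. Write the entries of $\xi/\sqrt n$ as $u_1,\ldots,u_n$, in decreasing order of magnitude.

*Step 2: Independent positions.* At $\lambda=\lambda_*$ let
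$$K(x)=\sum_{0<|\nu|<n/2}w_\nu e^{2\pi\mathrm i\nu x},\qquad w_\nu=\frac{\lambda\gamma_\nu}{(1+\lambda\gamma_\nu)^2}.$$
For $0<\nu<n/2$, the sequence $w_\nu$ is unimodal and at most $\min\{1/4,C(d/\nu)^4\}$. Thus $|K|\le Cd$, and $K$ has Lipschitz constant at most $Cd^2$. Summation by parts gives $|K(x)|\le C/|x|$ for $|x|\le1/2$. Consequently
$$\int_0^1K=0,\qquad\int_0^1|K|\le C\ln d,\qquad\int_0^1K^2\sim\tfrac5{128}d,\tag{4.1}$$
where the last relation uses Lemma 2.1(d).

Following Hájek (1961), generate the permutation by placing $u_j$ at the rank of $U_j$, where the $U_j$ are iid uniform on $[0,1]$. The ranks are independent of the order statistics $U_{(i)}$, and $E(U_{(i)}-i/n)^2\le C/n$. Approximating $\varphi$ by continuous functions in (3.1) gives
$$n^{-1}\sum_iE[c_i-a\varphi(U_{(i)})]^2\to0.\tag{4.2}$$
By Lemma 2.1(d) and the Lipschitz bound,
$$\sum_{i,l}E[W_{il}-K(U_{(i)}-U_{(l)})/n]^2\le C(1+d^4/n)=O(1).$$
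Apply Lemma 3.1 conditionally on the order statistics. With Proposition 3.2 this yields $T=T^\circ+o_p(1)$, where
$$T^\circ=a\sum_ju_j\varphi(U_j)+\frac8{\sqrt{11d}}\sum_{j\ne l}u_ju_lK(U_j-U_l).\tag{4.3}$$

*Step 3: The largest errors do not interact.* Let $m=\lfloor d^{1/4}\rfloor$, and pass to a subsequence along which $\sum_{j>m}u_j^2\to y$. Write $T^\circ=T_1+T_2+T_3$. Here $T_1$ contains the linear terms with $j>m$, $T_3$ contains the quadratic terms with $j,l\le m$, and $T_2$ contains the rest. By (4.1),
$$E|T_3|\le Cm\,d^{-1/2}\ln d\to0.$$
The terms of (4.3) belonging to different indices or different unordered pairs are orthogonal. Hence
$$\limsup ET_2^2\le\tfrac6{11}(1-y)+\tfrac5{11}[1-(1-y)^2]=\frac{6+4y-5y^2}{11}.\tag{4.4}$$

*Step 4: The remaining errors supply an independent normal term.* We claim that, for real $t$ and $s$,
$$\chi(t):=Ee^{\mathrm i(tT_1+sT_2)}=e^{-a^2yt^2/2}Ee^{\mathrm isT_2}+o(1).\tag{4.5}$$
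The argument derives a differential equation for $\chi$, as in Tikhomirov (1980). By $L^2$ approximation we may replace $\varphi$, in $T_1$ only, by a bounded function $\tilde\varphi$ with mean 0 and norm 1.

For $j>m$, the terms of $T_1$ and $T_2$ that involve $U_j$ are
$$T_{1j}=au_j\tilde\varphi(U_j),\qquad T_{2j}=\frac{16u_j}{\sqrt{11d}}\sum_{l\ne j}u_lK(U_j-U_l).$$
Put $F=tT_1+sT_2$ and $F_j=tT_{1j}+sT_{2j}$. Then $F-F_j$ is independent of $U_j$, $EF_j^2\le Cu_j^2$, and $|u_j|\le m^{-1/2}$. Expanding $e^{\mathrm iF_j}$ to first order and using $ET_{1j}=0$ gives
$$\frac{d\chi}{dt}=\mathrm i\sum_{j>m}E[T_{1j}e^{\mathrm iF}]=-\sum_{j>m}E[T_{1j}F_je^{\mathrm i(F-F_j)}]+O(m^{-1/2}).$$
The part involving $T_{1j}^2$ is
$$E[T_{1j}^2e^{\mathrm i(F-F_j)}]=a^2u_j^2[\chi+O(|u_j|)].$$
Integrating $T_{1j}T_{2j}$ over $U_j$ gives
$$\frac{16a\,u_j^2}{\sqrt{11d}}\sum_{l\ne j}u_l(K*\tilde\varphi)(U_l).$$
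The circular convolution $K*\tilde\varphi$ has mean zero and norm at most $1/4$, so this expression has $L^2$ norm at most $Cu_j^2/\sqrt d$. Therefore $d\chi/dt=-a^2yt\chi+o(1)$, locally uniformly in $t$, and (4.5) follows.

By (4.4) and (4.5), every subsequential limit of $T$ has the form in Lemma 4.2. Hence $\limsup\Pr(|T|>z)\le6/(11z^2)$.

*Step 5: An error distribution with one dominant value.* The construction imitates, over widely separated ranges, the slowly varying tails studied by Darling (1952). Set $n_1=M_1=1$. At stage $j\ge2$, give $|e_1|$ probability $1/(jn_j)$ at each of the values
$$\sqrt{n_j}\,M_{j-1}\,j^{\,l},\qquad1\le l\le j^2,$$
and let $M_j$ be the largest of them. Choose the integer $n_j$ so large that
$$jM_j^{2-1/j}/n_j\le2^{-j},\qquad jn_{j-1}/n_j\le2^{-j}.$$
This is possible because the first expression is proportional to $n_j^{-1/(2j)}$. Put the remaining probability at 1, and attach an independent random sign. Every moment of order below two is finite.

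Consider a sample of size $n_j$. With probability tending to one, it contains no value from a later stage and between 1 and $2j$ values from stage $j$. Given their number, the levels $l$ of these values are independent and uniform, so the largest is tied with probability at most $2/j$. When there is no tie, the other squared errors sum to at most $2/j+1/j^2$ times the largest. Since $|\bar e|\le\|\mathbf e\|/\sqrt n$, it follows that $u_1^2\to1$ in probability. By (4.3), along $n_j$,
$$|T|\ \xrightarrow{d}\ a|\varphi(U_1)|.\tag{4.6}$$

*Step 6: The regression function.* Take $b>z/a$. Let $\varphi_0(t)$ equal $b$ for $|t-\frac12|<1/(4b^2)$, equal $-b$ for $1/(4b^2)<|t-\frac12|<1/(2b^2)$, and vanish elsewhere. It has mean 0 and norm 1. Approximate it in $L^2$ by a polynomial $\varphi$ that has the same mean and norm and is symmetric about $1/2$.

Then $\int\varphi=\int t\varphi(t)\,dt=0$. Hence a polynomial $f$ with $f''(t)=\int_0^t(t-x)\varphi(x)\,dx$ satisfies Assumption 4 and has $f^{(4)}=\varphi$. The measure of $\{a|\varphi|>z\}$ can be made arbitrarily close to $1/b^2$. Apply (4.6) and let $b\downarrow z/a$. ∎

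## 5. THE TAIL CONDITION FOR UNEQUALLY SPACED DATA

When the leverages vary, the term $D_n$ in (3.2) need not vanish. Its size is governed by the condition
$$x^{36/17}\Pr(|e_1|>x)\to0\qquad\text{as }x\to\infty.\tag{5.1}$$

**Theorem 5.1.** Suppose that $Ee_1^2<\infty$.

(a) $T\xrightarrow{d}N(0,1)$ if ordinary cross-validation is used, or if $g\equiv1$, or if (5.1) holds.

(b) Suppose that GCV is used and every level set of $g$ has measure zero. If (5.1) fails, then $\liminf\Pr(|T|\le z)<2\Phi(z)-1$ for every $z>0$. If the left side of (5.1) tends to infinity, then $\Pr(|T|\le z)\to0$ for every $z$.

*Proof.* We are in Setting I with $\sigma$ fixed, so $d$ is a constant multiple of $n^{1/9}$.

*The term $Z_n$.* For normal errors, $\sum W_{ii}(\xi_i^2-1)$ has variance $O(d^2/n)$ and may be added inside the brackets defining $Z_n$. In an eigenbasis of $W$ the result is $\sum[\eta_j\zeta_j+\theta_j(\zeta_j^2-1)]$, with the $\zeta_j$ iid standard normal. Here $\sum\eta_j^2\to6/11$, $2\sum\theta_j^2\to5/11$, and $\max|\theta_j|\to0$. The characteristic function is
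$$\prod_j(1-2\mathrm it\theta_j)^{-1/2}\exp\Big\{-\mathrm it\theta_j-\frac{t^2\eta_j^2}{2(1-2\mathrm it\theta_j)}\Big\}\to e^{-t^2/2}.$$

For bounded errors we use the invariance principle of Mossel, O'Donnell, and Oleszkiewicz (2010, theorem 2.1). It concerns multilinear polynomials of bounded degree and unit variance in independent standardized variables with bounded third absolute moments. If the largest sum of squared coefficients involving a single variable tends to zero, then substituting normal variables changes the distribution function by $o(1)$ uniformly. For $Z_n$ these sums are at most $c_i^2/n+C(W^2)_{ii}/d$, which tends to zero uniformly by (2.1) and (3.1).

For general errors, replace each $\xi_i$ with $|\xi_i|>M$ by an independent draw from the distribution conditioned on $|\xi_1|\le M$, and standardize. The new variables $\tilde\xi_i$ are bounded and iid, and they are independent of the vector $(\xi_i1\{|\xi_i|>M\})$. The mean squared change in $Z_n$ is at most $CE(\xi_1-\tilde\xi_1)^2$, which vanishes as $M\to\infty$. Thus $Z_n\xrightarrow{d}N(0,1)$, proving the first two cases of (a).

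The coefficients of $D_n(\rho_*)$ sum to zero and are $O(\sqrt d/n)$. The contribution from $|\xi_i|\le M$ therefore has mean zero and variance $O(M^4d/n)$. The remaining contribution is independent of $\tilde\xi$. Hence $Z_n$ and $D_n(\rho_*)$ are independent in every subsequential limit, where the second limit may take the values $\pm\infty$.

*The size of $D_n$.* Let
$$S^2=\sum(\xi_i^2-\|\xi\|^2/n)^2,\qquad b_n=n^{-17/18}S.$$
If $S=0$, then $D_n\equiv0$. Otherwise condition on the unordered errors, and apply the permutation bound in Lemma 3.1 to the standardized squares. Near $\rho_*$, both $D_n$ and $D_n'$ have conditional second moments at most $Cb_n^2$. By (3.7),
$$D_n(\rho_*)=O_p(1)b_n,\qquad D_n(\hat\rho_0)=D_n(\rho_*)+o_p(1)b_n.\tag{5.2}$$
Assume (5.1), and put $x_n=n^{17/36}$. Then $n\Pr(|\xi_1|>x_n)\to0$. Integrating the tail gives $nE[\xi_1^4;|\xi_1|\le x_n]=o(x_n^4)$. Hence $b_n\to0$ in probability, which completes (a).

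*Absence of cancellation.* Under the conditions of (b) the errors are unbounded, so $S>0$ with probability tending to one. Let the $v_j$ be the values $(\xi_i^2-\|\xi\|^2/n)/S$ in increasing order, and let $\ell=g^{-3/4}\circ G^{-1}$. Lemma 2.1(b) and the coupling used for (4.2) show that $D_n(\rho_*)/b_n$ is, up to $o_p(1)$, a fixed positive multiple of
$$\sum_jv_j[\ell(U_j)-E\ell(U_1)].$$

No subsequential limit of this sum has an atom, whatever the nonrandom unit vectors $v$. If $\max|v_j|\to0$, the limit is a nondegenerate normal. If $\max|v_j|$ stays bounded away from zero, condition on all terms but the one with the largest coefficient and use the continuity of the distribution of $\ell(U_1)$. Thus $b_n/D_n(\rho_*)=O_p(1)$, and (5.2) gives $D_n(\hat\rho_0)=(1+o_p(1))D_n(\rho_*)$.

Now $S\ge\max\xi_i^2-O_p(1)$. If (5.1) fails, then $n\Pr(|\xi_1|>x_n)$ is bounded away from zero along a subsequence, and so is $\Pr(b_n>1/2)$. Along a further subsequence $T$ converges to $Z+D$, where $Z$ is standard normal and $D$ is independent of $Z$ and not almost surely zero. Every nonzero shift strictly lowers the normal probability of $[-z,z]$. This proves the first claim of (b).

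If the left side of (5.1) diverges, then $n\Pr(|\xi_1|>Mx_n)\to\infty$ for every $M$. Therefore $b_n$ and $|T|$ tend to infinity in probability. ∎

For example, take $g(t)=\frac12+t$ and Student errors with 2.1 degrees of freedom. For every $f$ satisfying Assumption 4, the coverage of (1.2) tends to its nominal value with ordinary cross-validation and to zero with GCV.

## 6. INTERVALS BASED ON SIMULATION

Nychka's second interval generates normal data with mean $\hat{\mathbf f}=A(\hat\lambda)\mathbf Y$ and variance $\hat\sigma^2=(1+o_p(1))\|\mathbf r\|^2/n$, with the residuals taken at $\hat\lambda$. It adds the $\alpha/2$ and $1-\alpha/2$ quantiles of the simulated $\hat\rho_0-\hat\rho$ to $\hat\rho$. Monte Carlo error is ignored here.

Let $p_x=1/(1+e^x\omega^4)$ and $\langle F\rangle=\int_0^\infty F\,d\omega\big/\int_0^\infty p_0\,d\omega$, so that $\langle p_0^j\rangle=\mu_j$. Define
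$$\mathcal R_B(x)=\mathcal R(x)+\langle p_0^2(1-p_x)^2\rangle,$$
$$v_B(x)=\tfrac3{32}e^{2x}+\langle p_0^2p_x^2(1-p_x)^2\rangle+\tfrac5{64}e^{-x/4}.$$

**Proposition 6.1.** Suppose that $g\equiv1$ or $Ee_1^2<\infty$, and let $z=\Phi^{-1}(1-\alpha/2)$. The simulation interval has endpoints $\hat\rho\pm(c_Bz+o_p(1))\tau$, where
$$c_B=\frac{27\sqrt{v_B(x_B)}}{8\sqrt{11}\,\mathcal R_B''(x_B)}$$
and $x_B$ is the unique minimizer of $\mathcal R_B$.

*Proof.* It suffices to work in the settings of Section 3, where $\hat\sigma/\sigma\to1$ in probability. Write $\hat A=A(\hat\lambda)$. For a polynomial $h$, Lemma 2.1 and (3.3) give
$$\frac{\mathbf Y^T\hat A^2(I-\hat A)^2h(\hat A)\mathbf Y}{\sigma^2d}\ \xrightarrow{p}\ \tfrac3{32}h(1)+\langle p_0^2(1-p_0)^2h(p_0)\rangle.$$
Uniform approximation extends this to continuous $h$ on $[0,1]$. The ratio $(1-p_x)/(1-p_0)$ is such a function of $p_0$. Hence the risk $R_B$ of the simulated problem satisfies (3.6) with limit $\mathcal R_B$. Likewise, at $\rho_*+x$,
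$$(\|W\hat{\mathbf f}\|^2/\hat\sigma^2+2\operatorname{tr}W^2)/d\ \xrightarrow{p}\ v_B(x).$$
Because $\|\hat{\mathbf f}-\mathbf f\|^2/(\sigma^2d)\to27/32$ in probability, the triangle inequality gives $R_B\asymp\sigma^2\mathcal E$ with probability tending to one.

Put $J(x)=\langle p_0^2p_x(1-p_x)^2\rangle$. Differentiation gives $\mathcal R_B'=\frac3{16}(e^{2x}-e^{-x/4})+2J$ and $J'\ge-J$. At a stationary point we must have $x<0$. Then $J\le\langle p_0^2(1-p_0)^2\rangle=5/128$, and so $e^{2x}\ge7/12$. At such a point $\mathcal R_B''\ge\frac7{32}-\frac5{64}>0$. Since $\mathcal R_B$ diverges at both ends, its minimum is unique and nondegenerate.

The proof of Proposition 3.2 used the mean vector only through these properties of the risk. It therefore applies conditionally to the simulated data, with the expansion taken at $\rho_*+x_B$. The normal calculation in Section 5 gives the limit $N(0,c_B^2)$ for the simulated difference divided by $\tau$. ∎

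Numerical evaluation gives $e^{x_B}\approx.92$, the factor in Nychka's theorem 6.1, and $c_B\approx1.08$. The theorems above thus apply with $c_Bz$ in place of $z$. For equal spacing, the 95% simulation interval has limiting coverage of about 96.5% under finite variance and a worst case of about 88%. Its coverage also tends to zero in the example ending Section 5.

For equally spaced data, (4.3) suggests a remedy that uses the residuals. Make the following substitutions in that formula.

1. Replace $u$ by $\mathbf r/\|\mathbf r\|$ and $d$ by $\operatorname{tr}A$. Evaluate these and $K$ at $\hat\lambda$.
2. Replace $\varphi$ by the step function of $W(\hat\lambda^{1/2})\mathbf Y$, scaled to have norm 1.

Draw fresh uniform variables $U_j$, call the result $\hat T$, and let $\hat z$ be the $1-\alpha$ quantile of $|\hat T|$ given the data.

**Theorem 6.2.** Let $g\equiv1$, $0<\alpha<1$, and $\epsilon>0$. Under Assumptions 2–4,
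$$\liminf\Pr(|T|\le\hat z+\epsilon)\ge1-\alpha.$$
If $Ee_1^2<\infty$, then $\hat z\to\Phi^{-1}(1-\alpha/2)$ in probability.

*Proof.* Condition as in Section 4. By orthogonality, (4.3) is a Lipschitz map into $L^2$ of the triple $(u,\varphi,K/\sqrt d)$, on bounded sets where both functions have mean zero. We check that each member of the triple is estimated consistently.

First, $\|\mathbf r-\mathbf e\|^2=O_p(\sigma^2d)=o_p(\|\mathbf e\|^2)$. Second, the $L^2$ error in $K/\sqrt d$ is $O_p(|\hat\rho-\rho_*|)+o_p(1)$. Third, at $\tilde\lambda=\hat\lambda^{1/2}$ we have $W\mathbf f/\tilde\lambda\to q$ in probability, while
$$\|W(\tilde\lambda)\mathbf e\|^2\le\|A(\hat\lambda)\mathbf e\|^2=O_p(n\hat\lambda^2)=o_p(n\tilde\lambda^2).$$
The estimate of $\varphi$ has mean zero because $W\mathbf 1=0$. Thus the Wasserstein distance between the conditional distributions of $\hat T$ and $T^\circ$ tends to zero in probability.

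For small $\delta>0$, let $z_\delta$ be the $1-\alpha-\delta$ quantile of $|T^\circ|$ given the unordered errors. Then $\hat z\ge z_\delta-\epsilon/2$ with probability tending to one. Since $T=T^\circ+o_p(1)$, the coverage is at least $1-\alpha-\delta-o(1)$. Let $\delta\downarrow0$.

If the variance is finite, the empirical distribution of the errors converges in quadratic Wasserstein distance. For two independent samples, the vectors $u$, sorted by value, then differ by $o_p(1)$ in norm, as do the functions $K/\sqrt d$. The conditional distribution of $T^\circ$ therefore approaches its unconditional distribution. The latter tends to $N(0,1)$ by Theorem 5.1(a). ∎

All of these results are asymptotic, and the effective number of parameters grows no faster than $n^{1/9}$. They give the limits of normal calibration but do not quantify its error at a given sample size. The worst case for $z$ outside $[1.6,5]$ is also left open.

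## APPENDIX: PROOFS OF THE LEMMAS

### Proof of Lemma 2.1

The leverage formula in (b) is that of Silverman (1984). A direct proof is given because only continuity of $g$ is assumed.

Let $\|h\|_\lambda^2=n^{-1}\sum h(t_i)^2+\lambda\int h''^2$. The normal equations show that $nA_{ij}$ is the reproducing kernel for this norm, evaluated at $(t_i,t_j)$. In particular,
$$nA_{ii}=\sup_hh(t_i)^2/\|h\|_\lambda^2.\tag{A.1}$$
On an interval $\mathcal J\subset[0,1]$ of length between $1/(2k)$ and $1/k$,
$$\sup_{\mathcal J}(h^2+k^{-2}h'^2)\le Ck\Big[n^{-1}\sum_{t_i\in\mathcal J}h(t_i)^2+\lambda\int_{\mathcal J}h''^2\Big].\tag{A.2}$$
For linear $h$ this holds because each outer third of $\mathcal J$ contains of order $n/k$ design points. For general $h$, subtract a tangent line. The left side for the remainder is at most $2k^{-3}\int_{\mathcal J}h''^2$.

The first bound in (a) follows from (A.1) and (A.2). Summing (A.2) over a partition also gives $\int h'^2\le Ck^2\|h\|_\lambda^2$.

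For (b), put $\eta(x)=h(t_i+x/k)$, so that
$$k\|h\|_\lambda^2=\frac kn\sum_j\eta(k(t_j-t_i))^2+\int\eta''^2.$$
The discrete measure converges on compact sets to $g(t)\,dx$. Hence
$$\frac{nA_{ii}}k\to\sup_\eta\frac{\eta(0)^2}{\int_{\mathbf R}[g(t)\eta^2+\eta''^2]}=\frac1{2\pi}\int_{\mathbf R}\frac{d\omega}{g(t)+\omega^4}=2^{-3/2}g(t)^{-3/4}.$$
Compactly supported test functions give the lower bound in this limit. For the upper bound, (A.2) shows that normalized maximizers have a subsequence converging locally uniformly and locally weakly in $W_2^2$. The denominator is lower semicontinuous under this convergence.

The same argument applies at $e^x\lambda$ for each fixed $x$. All $\rho$ derivatives of $A_{ii}$ are $O(k/n)$, so the limit may be differentiated in $x$. The identity $(A^j)'=-j(A^j-A^{j+1})$ then gives the recursion for $\mu_j$.

For (c), let $h$ be the spline fitted to an arbitrary vector $v$. Then $\|h\|_\lambda^2=v^TAv/n\le\|v\|^2/n$. The normal equation in the direction $f$ and two integrations by parts give
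$$v^T(I-A)\mathbf f=n\lambda\int h''f''=n\lambda\int hf^{(4)}.$$
The interval $\mathcal J_i=G^{-1}[(i-1)/n,i/n]$ contains $t_i$ and has length $O(1/n)$. Put $q_i=n\int_{\mathcal J_i}f^{(4)}$, so that $\mathbf q\to q$. The Cauchy–Schwarz inequality gives
$$\Big|n\int hf^{(4)}-v^TA\mathbf q\Big|\le C\Big(\int h'^2\Big)^{1/2}\le Ck\|v\|/\sqrt n.$$
Thus $\|(I-A)\mathbf f/\lambda-A\mathbf q\|\le Ck/\sqrt n$, which proves the second bound in (a).

If $\boldsymbol\psi$ is the vector of values of a smooth function $\psi$, then $\|(I-A)\boldsymbol\psi\|^2\le n\lambda\int\psi''^2$. Since $A$ is a contraction, approximation of $f^{(4)}/g$ by smooth functions shows that $v\to q$ implies $Av\to q$ when $\lambda\to0$. This proves (c).

For (d), enlarging the domain to $[0,n/(n-1)]$ does not change $A$. The periodic functions on this domain form a subspace of codimension two. By the reproducing kernel representation, their hat matrix $A^\circ$ differs from $A$ by a matrix of rank at most two. Therefore $P(A)-P(A^\circ)$ has bounded rank and bounded norm.

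The periodic spline interpolating $v$ has roughness $(n-1)^3v^TQ^TM^{-1}Qv$, where $Q$ and $M$ are the circulant matrices with bands $(1,-2,1)$ and $(\frac16,\frac23,\frac16)$. Diagonalizing them gives $\gamma_\nu$. ∎

### Proof of Lemma 3.1

In Setting I both bounds follow from orthogonality. In Setting II, $E\xi_1^2=1$ and $E\xi_1\xi_2=-1/(n-1)$, which gives the first bound.

Let $s_4=\sum\xi_i^4\le n^2$, and write $(n)_j=n(n-1)\cdots(n-j+1)$. Using $\sum\xi_i=0$, we find
$$E\xi_1^2\xi_2^2=\frac{n^2-s_4}{(n)_2},\qquad E\xi_1^2\xi_2\xi_3=\frac{2s_4-n^2}{(n)_3},\qquad E\xi_1\xi_2\xi_3\xi_4=\frac{3(n^2-2s_4)}{(n)_4}.$$
The second moment of the quadratic form is therefore at most
$$C\sum_{i,j}B_{ij}^2+\frac Cn\sum_i\Big(\sum_j|B_{ij}|\Big)^2+\frac C{n^2}\Big(\sum_{i,j}|B_{ij}|\Big)^2.$$
Each term is at most $C\|B\|_F^2$ by the Cauchy–Schwarz inequality. ∎

### Proof of Lemma 4.2

The case $y=0$ is Chebyshev's inequality. Otherwise let $w=\sqrt{6y/11}/z$, so that $w<.462$ and $w^2<2/9$. Put $\kappa=1/(1+5w/3)>.56$ and
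$$\psi(x)=\Pr(|x+wZ|\ge1)=\Phi\Big(\frac{x-1}w\Big)+\Phi\Big(\frac{-x-1}w\Big).$$
We first show that
$$\psi(x)\le\psi(0)+\kappa x^2,\qquad x\ge0.\tag{A.3}$$

The second term of $\psi$ is at most $\psi(0)$. For $x\ge2/3$, the first term is at most $\kappa x^2$, by the following three cases.

1. On $[2/3,1]$ it is convex, with endpoint values at most $.24$ and $.5$. It is therefore at most $.78x-.28\le.55x^2$.
2. For $x=1+cw$ with $0\le c\le5/6$, we have $\Phi(c)\le.5+.4c\le\kappa(1+2cw)\le\kappa x^2$. The middle inequality is linear in $c$ and holds at both endpoints.
3. For larger $x$, $\kappa x^2\ge1$.

For $0<x\le2/3$, the logarithmic derivative of $\psi'(x)/x$ is $w^{-2}[\Lambda(x/w^2)-x]$, where $\Lambda(t)=\coth t-1/t$ is the Langevin function. This function is concave on $[0,\infty)$ and exceeds $1-1/t$. The bracket is thus concave, vanishes at 0, and is at least $1/3-3w^2/2>0$ at $x=2/3$. Hence $\psi'(x)/x$ increases on $(0,2/3]$, and so does $[\psi(x)-\psi(0)]/x^2$. The bound at $2/3$ now completes (A.3).

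The probability in the lemma is consequently at most $\psi(0)+\kappa EX^2/z^2$. Since $6/(11z^2)=w^2/y$, it remains to check that
$$y\Big(1+\frac{5w}3\Big)\frac{2\Phi(-1/w)}{w^3}+z\sqrt{\frac{11}6}\,\frac{\sqrt y\,(4-5y)}6\le\frac53.$$
The second term is largest at $y=4/15$ and is less than $.311z$. For the first, note that $t^3\Phi(-t)$ decreases for $t\ge\sqrt3$.

If $1.6\le z\le3.5$, then $1/w>2.16$ and $\Phi(-2.16)<.0154$. The first term is below $.55$, and the sum is below $1.64$. If $3.5\le z\le5$, then $1/w>4.7$. The first term is below $.001$, and the sum is below $1.56$. ∎

## REFERENCES

Andrews, D. W. K. (1991), "Asymptotic Optimality of Generalized $C_L$, Cross-Validation, and Generalized Cross-Validation in Regression With Heteroskedastic Errors," *Journal of Econometrics*, 47, 359–377.

Benhenni, K., Girard, D. A., and Louhichi, S. (2022), "On Bandwidth Selection Problems in Nonparametric Trend Estimation Under Martingale Difference Errors," *Bernoulli*, 28, 395–423.

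Craven, P., and Wahba, G. (1979), "Smoothing Noisy Data With Spline Functions," *Numerische Mathematik*, 31, 377–403.

Darling, D. A. (1952), "The Influence of the Maximum Term in the Addition of Independent Random Variables," *Transactions of the American Mathematical Society*, 73, 95–107.

Girard, D. A. (1998), "Asymptotic Comparison of (Partial) Cross-Validation, GCV and Randomized GCV in Nonparametric Regression," *The Annals of Statistics*, 26, 315–334.

Hájek, J. (1961), "Some Extensions of the Wald–Wolfowitz–Noether Theorem," *The Annals of Mathematical Statistics*, 32, 506–523.

Hall, P., and Johnstone, I. (1992), "Empirical Functionals and Efficient Smoothing Parameter Selection," *Journal of the Royal Statistical Society*, Ser. B, 54, 475–530.

Härdle, W., Hall, P., and Marron, J. S. (1988), "How Far Are Automatically Chosen Regression Smoothing Parameters From Their Optimum?" *Journal of the American Statistical Association*, 83, 86–95.

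LePage, R., and Podgórski, K. (1996), "Resampling Permutations in Regression Without Second Moments," *Journal of Multivariate Analysis*, 57, 119–141.

Logan, B. F., Mallows, C. L., Rice, S. O., and Shepp, L. A. (1973), "Limit Distributions of Self-Normalized Sums," *The Annals of Probability*, 1, 788–809.

Mossel, E., O'Donnell, R., and Oleszkiewicz, K. (2010), "Noise Stability of Functions With Low Influences: Invariance and Optimality," *Annals of Mathematics*, 171, 295–341.

Nychka, D. (1991), "Choosing a Range for the Amount of Smoothing in Nonparametric Regression," *Journal of the American Statistical Association*, 86, 653–664.

Silverman, B. W. (1984), "Spline Smoothing: The Equivalent Variable Kernel Method," *The Annals of Statistics*, 12, 898–916.

Tikhomirov, A. N. (1980), "On the Convergence Rate in the Central Limit Theorem for Weakly Dependent Random Variables," *Theory of Probability and Its Applications*, 25, 790–809.
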